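\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs,url}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rex}{\mathtt{R}^{\exists}}
\newcommand{\Tex}{\langle\leq_T\rangle}
\newcommand{\Inc}{\mathit{Inc}}
\newcommand{\supp}{\mathrm{sp}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Per Incuriam in Self-Bound Courts Needs Almost Exponential Name-Symmetric Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Name-Symmetric Formulas for Per Incuriam}
\institute{}
\maketitle

\begin{abstract}
The modal logic of Di Florio, Dong and Rotolo can say that a case was decided \emph{per incuriam}, and that precedent forces the outcome of a new case. With $N$ names for decided cases, their formulas have size $N^{\Theta(N)}$ when written out as trees. We determine, up to a polylogarithmic factor in the exponent, how far this can be reduced by formulas whose syntax, like theirs, treats these names symmetrically. Fix a jurisdiction and, as in their models, allow arbitrary relevance and simultaneous cases. If no court binds itself, polynomial size suffices. If some court binds itself, size $2^N N^{O(1)}$ suffices and size $2^{\Omega(N/\log^4N)}$ is necessary. In the latter case, without the symmetry requirement, \emph{per incuriam} has quasi-polynomial definitions if and only if every language in P has non-uniform circuits of polylogarithmic depth.
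\end{abstract}

\section{Introduction}

A classifier that proposes judicial decisions in a common law system should respect precedent. To verify this by logical means, one first needs a formula that says what precedent requires. Horty's models~\cite{Horty} give such an account for consistent case bases, and they have been embedded in a modal logic of classifiers~\cite{LiuLorini,LiuEtAl}. When precedents conflict, one must also say which of them have lost their authority.

Di Florio, Dong and Rotolo~\cite{Clash,DDR} do so by adding time and a hierarchy of courts. A precedent may be overruled, or it may be \emph{per incuriam}, that is, given against an authority that should have been followed. The second notion is recursive. Nevertheless, in~\cite{DDR} it is expressed in a modal language without fixed points, by unfolding the recursion and taking disjunctions over the $N$ names of decided cases. The formula for the forced outcome of a new case is built on this one. Both have size $N^{\Theta(N)}$ once their abbreviations are expanded.

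In this work we ask how much of this growth is necessary. Case names are arbitrary labels, and the formulas of~\cite{DDR} respect this: permuting the decided names only reorders their conjuncts and disjuncts. We call such formulas \emph{name-symmetric}, or just symmetric. For a fixed jurisdiction, we show that the least size of a symmetric definition, of either notion and over the models of~\cite{DDR}, is
\begin{itemize}
\item polynomial in $N$, if no court is bound by its own decisions;
\item between $2^{\Omega(N/\log^4N)}$ and $2^NN^{O(1)}$, if some court is.
\end{itemize}
Thus, under horizontal \emph{stare decisis}, a symmetric definition can improve the exponent of~\cite{DDR}, but only by a polylogarithmic factor. The lower bound needs no complexity assumption and no restriction on depth. We also show that the same question for arbitrary formulas is tied to the open problem of reducing the depth of Boolean circuits.

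Section~\ref{sec:idea} explains the idea on an example. Section~\ref{sec:lang} recalls the framework, states the main theorem and proves the upper bounds. Section~\ref{sec:hard} builds the hard case bases, and Section~\ref{sec:lower} derives the lower bound. Section~\ref{sec:free} treats arbitrary formulas. Earlier work is discussed in Section~\ref{sec:related}.

\section{Self-Bound Courts and Chains of Exceptions}\label{sec:idea}

Take a single court that binds itself, and call a decision \emph{valid} if it is not \emph{per incuriam}. Suppose that three things happen.
\begin{itemize}
\item On one day, a case $u_0$ with no precedents is decided for the plaintiff.
\item On the next day, cases $u_1$ and $u_2$ are decided for the defendant.
\item Much later, a case $s$ is decided for the plaintiff. Its relevant cases are $u_0,u_1,u_2$ and all cases older than these.
\end{itemize}
If $u_1$ or $u_2$ is valid, then $s$ contradicts its latest valid precedents and is \emph{per incuriam}. Otherwise $s$ follows $u_0$ and is valid. So the status of $s$ is the NOR of two earlier statuses, and a case base can carry out a computation.

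The older cases have no effect on $s$, because $u_0$ screens them off. However, the relevance modality still sees them. We will use this to make each modal operator depend on its argument at one date only. We will also give the cases of the computation simultaneous twins, which a symmetric formula can single out only at a cost in size. A short definition will then yield a procedure that finds an error in a long computation after few inspections. For a suitable parity computation, no such procedure exists.

\section{Language, Models and Symmetric Definitions}\label{sec:lang}

\subsection{Models and Exceptions}

The notions of this subsection are those of~\cite{DDR}. A \emph{jurisdiction} consists of a finite set of courts, a transitive and irreflexive relation $\mathcal H$ (``is higher than''), and a relation $\mathcal B$ (``binds''). We assume that $\mathcal B$ consists of $\mathcal H$ and possibly some pairs $(c,c)$. A court $c$ is \emph{self-bound} if $c\mathcal Bc$. We fix a jurisdiction and a countable set of names. A subset $D$ of $N$ names is reserved for decided cases, and we assume that at least two names lie outside $D$. Logarithms are binary.

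\begin{definition}[Model]
A model has a set $S$ of states, a decision function $f:S\to\{0,1,?\}$, a total preorder $\leq_T$, and for each state $s$ a set $\R(s)\subseteq S$ of relevant states. Each state carries a set of facts, exactly one court, and at least one name. No name is carried by two states. The names of a decided state, one with $f(s)\neq{?}$, lie in $D$, and those of other states lie outside $D$. Decided states strictly precede undecided ones.
\end{definition}

These are the models of the class $\overline{\mathbf{TJCM}}$ over the fixed jurisdiction. We call a class of simultaneous states a \emph{date}. We write $s\prec u$ if the court of $u$ is higher than that of $s$. Three relations are needed to describe the exceptions.
\begin{itemize}
\item A decided $u$ is \emph{potentially binding} for $s$ if $u\in\R(s)$, $u<_Ts$, and the court of $u$ binds that of $s$.
\item A decided $w$ \emph{potentially overrules} a decided $u$ if $u\in\R(w)$, $u<_Tw$, $f(u)\ne f(w)$, and either $u\prec w$ or both belong to one court that is not self-bound.
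\item $u$ \emph{outranks} $u'$ if $u'\prec u$, or if both belong to one court and $u'<_Tu$.
\end{itemize}

\begin{definition}[Exceptions]
Let $I$ be a set of decided states. A state $u$ is \emph{$I$-live for $s$} if it is potentially binding for $s$, if $u\in I$ implies $s\prec u$, and if every $w<_Ts$ that potentially overrules $u$ lies in $I$. A decided state $s$ belongs to $\Gamma(I)$ if some state that is $I$-live for $s$ has outcome $1-f(s)$ and outranks every state that is $I$-live for $s$ and has outcome $f(s)$.
\end{definition}

Whether $s\in\Gamma(I)$ depends only on the members of $I$ that are strictly earlier than $s$. Hence $\Gamma$ has a unique fixed point $\Inc$, and $\Inc=\Gamma^N(\emptyset)$. Its members are the states decided \emph{per incuriam}. The other decided states are \emph{valid}.

An undecided state $s$ is \emph{forced to} $o\in\{0,1\}$ if it has $\Inc$-live states, and those among them that are not outranked by another all have outcome $o$. This is the Temporal Hierarchical Principle.\footnote{In the definition of binding precedents in~\cite{DDR}, we apply the \emph{per incuriam} test to the precedent, as the accompanying text and formula do.} Neither notion depends on the names.

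\subsection{Size and Symmetry}

The atoms of the language are facts, courts, names, decision atoms $\mathsf t(o)$, and the statements $\mathtt H(c,c')$ and $\mathtt B(c,c')$ about the jurisdiction. Formulas are given by
\[
\varphi::=\text{atom}\mid\neg\varphi\mid\textstyle\bigwedge\Phi\mid\Diamond\varphi\mid\Tex\varphi\mid\Rex\varphi ,
\]
where $\Phi$ is a finite set of formulas. At a state $s$, the three diamonds range over all states, over the states $u\geq_Ts$, and over $\R(s)$, respectively. The other connectives are abbreviations. This is the language of~\cite{DDR}, except that conjunctions are taken over sets, so that the order of conjuncts plays no role. The \emph{size} $|\varphi|$ is the number of nodes in the syntax tree. Repeated subformulas are counted each time.

\begin{definition}[Symmetry]
For a permutation $\pi$ of $D$, let $\pi\varphi$ result from replacing each name $a\in D$ in $\varphi$ by $\pi(a)$. The formula $\varphi$ is \emph{symmetric} if $\pi\varphi=\varphi$ for all $\pi$.
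\end{definition}

A formula \emph{defines per incuriam} if its truth set is $\Inc$ in every model. Fix a name $a^*\notin D$. A formula \emph{defines the forced outcome $o$} if, in every model with a state named $a^*$, it holds at that state exactly when the state is forced to $o$.

\begin{example}
A formula is symmetric whenever decided names enter it only through conjunctions and disjunctions ranging over all elements, tuples or subsets of $D$. The formulas $\mathsf{Incuriam}$ and $\mathsf{Cl}_{a^*}(o)$ of~\cite{DDR} are of this kind. They use $N$ stages of unfolding, and each stage multiplies the size by $N^{\Theta(1)}$.
\end{example}

\begin{theorem}\label{thm:main}
Fix a jurisdiction. Let $\sigma(N)$ be the least size of a symmetric formula that defines per incuriam.
\begin{enumerate}
\item[I)] $\sigma(N)\le2^NN^{O(1)}$, and this bound is achieved with modal depth two.
\item[II)] If no court is self-bound, then $\sigma(N)\le N^{O(1)}$.
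\item[III)] If some court is self-bound, then $\sigma(N)\ge2^{\Omega(N/\log^4N)}$. This holds even if correctness is required only on models with exactly $N$ decided states, with all states in that court, and with at most four states per date.
\end{enumerate}
The same bounds hold for symmetric formulas that define the forced outcome $o\in\{0,1\}$.
\end{theorem}

\subsection{Shorter Definitions}

\begin{proof}[of Theorem~\ref{thm:main}, I and II]
Equality, relevance, temporal order, court and outcome of named states are expressed by
\[
\Diamond(a\wedge b),\quad\Diamond(a\wedge\Rex b),\quad\Diamond(a\wedge\Tex b),\quad\Diamond(a\wedge c),\quad\Diamond(a\wedge\mathsf t(o)).\tag{1}\label{eq:atoms}
\]
An existential quantifier over decided states is expressed by $\bigvee_{a\in D}(\Diamond a\wedge\cdots)$. Suppose that, for each $b\in D$ that names a state, the formula $\mu_b$ says that this state lies in $I$. The definition of $\Gamma(I)$ is first-order. Translating it gives a formula $\gamma_a[\mu]$ saying that the state named $a$ lies in $\Gamma(I)$. In the same way we get a formula $\mathsf{force}_o[\mu]$ which, when $I=\Inc$, says that the state named $a^*$ is forced to $o$. Both consist of $N^{O(1)}$ copies of the $\mu_b$ and $N^{O(1)}$ further nodes, and both constructions commute with permutations of $D$.

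I) For $Y\subseteq D$ put $\mu^Y_b=\Diamond(b\wedge\bigvee Y)$ and
\[
\mathsf{Fix}_Y=\bigwedge_{a\in D}\bigl(\Diamond a\to(\mu^Y_a\leftrightarrow\gamma_a[\mu^Y])\bigr).
\]
By uniqueness of the fixed point, $\mathsf{Fix}_Y$ holds iff the states with a name in $Y$ form $\Inc$. Such a $Y$ exists. So the required definitions are
\[
\bigvee_{Y\subseteq D}\Bigl(\mathsf{Fix}_Y\wedge\bigvee Y\Bigr)\qquad\text{and}\qquad\bigvee_{Y\subseteq D}\bigl(\mathsf{Fix}_Y\wedge\mathsf{force}_o[\mu^Y]\bigr).
\]

II) If no court is self-bound, every potentially binding state for $s$ belongs to a strictly higher court, and so does every state that potentially overrules it. Hence $\Inc=\Gamma^h(\emptyset)$, where $h$ is the number of courts. Put $\mu^0_b=\bot$ and $\mu^{j+1}_b=\gamma_b[\mu^j]$. Then $\bigvee_{a\in D}(a\wedge\mu^h_a)$ and $\mathsf{force}_o[\mu^h]$ are symmetric definitions of size $N^{O(h)}$.\qed
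\end{proof}

\begin{remark}\label{rem:share}
In any jurisdiction, $N$ stages of the second construction give symmetric definitions with polynomially many \emph{distinct} subformulas. Part III therefore shows that sharing subformulas saves an almost exponential factor in symmetric definitions.
\end{remark}

\section{Parity Equations and Hard Case Bases}\label{sec:hard}

\subsection{Equations in Which an Error Is Hard to Find}

All intervals below are intervals of integers, and $[n]=[1,n]$.

\begin{definition}[Error search]
A \emph{triangular system} is given by sets $P(v)\subseteq[1,v)$ for $v\in[n]$. Its equation $v$ is $x_v=\sum_{u\in P(v)}x_u$ over $\F$. We put $V(v)=P(v)\cup\{v\}$. An \emph{error search} is a deterministic adaptive procedure with access to a hidden $x\in\F^n$ such that $x_n=1$. A \emph{query} to $v$ reveals $x$ on $V(v)$. For every such $x$, the procedure must eventually query an equation that $x$ violates.
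\end{definition}

The only solution of a triangular system is $0$, so a violated equation always exists. We now construct a sparse system in which it is hard to find one.

Let $n=2^\lambda\ge8$, $d=13\lambda$ and $\Delta=13\lambda^2+1$. A \emph{scale} of $v$ is a power of two $\ell$ with $1\le\ell<v$. For every $v$ and every scale $\ell$ of $v$, draw $d$ \emph{samples} uniformly from $[v-\ell,v)$, all independently. Let $P(v)$ be the set of points drawn for $v$. Then $|V(v)|\le\Delta$.

A set $X\subseteq[n]$ \emph{threatens} $v$ if, for some scale $\ell$ of $v$, we have $|X\cap[v-\ell,v)|\le\ell/256$ and yet at least $d/4$ of the samples of $v$ at that scale lie in $X$. Samples are counted with multiplicity. For $F\subseteq[n]$ put $X(F)=\{n\}\cup\bigcup_{v\in F}V(v)$.

\begin{proposition}\label{prop:threat}
The samples can be chosen so that, in every sequence $v_1,\dots,v_m$ of $m\ge1$ distinct indices, fewer than $m/6$ terms $v_i$ are threatened by $X(\{v_1,\dots,v_{i-1}\})$.
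\end{proposition}

\begin{proof}
Fix a sequence and a set of at least $m/6$ positions in it. Reveal the samples of $v_1,v_2,\dots$ in turn. Given the earlier samples, the set $X(\{v_1,\dots,v_{i-1}\})$ is fixed, and it threatens $v_i$ with probability at most
\[
\lambda\,2^d\,256^{-d/4}=\lambda2^{-d}\le n^{-12}.
\]
So all the chosen positions are threatened with probability at most $n^{-2m}$. There are at most $n^m2^m$ choices of a sequence and of positions, and $\sum_{m\ge1}(2/n)^m<1$.\qed
\end{proof}

We fix such samples from now on.

\begin{proposition}\label{prop:search}
Every error search for this system makes more than $k=\lfloor n/(1024\Delta)\rfloor$ queries on some $x$.
\end{proposition}

\begin{proof}
For $X\subseteq[n]$ with $n\in X$, let $t(X)$ be the largest integer $t\le n$ such that $|X\cap[t,n]|\le(n+1-t)/512$. Then $n+1-512|X|\le t(X)<n$, and $t(X)$ does not increase when $X$ grows. By maximality,
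\[
|X\cap[t(X),v)|<(v-t(X))/512\qquad\text{for }t(X)<v\le n.\tag{2}\label{eq:sparse}
\]
In particular $t(X)\notin X$.

We describe an adversary that answers $k$ queries. It keeps a list $F$ of distinct equations and an assignment $\alpha$ to $X=X(F)$ such that:
\begin{enumerate}
\item[a)] $X$ threatens no index outside $F$;
\item[b)] $\alpha(n)=1$, and $\alpha$ satisfies all equations in $F$;
\item[c)] $\alpha(u)=0$ for all $u\in X$ with $u<t(X)$.
\end{enumerate}
Initially $F$ is empty and $\alpha(n)=1$. Condition a) holds because $n$ is never a sample.

A query in $F$ is answered from $\alpha$. Any other query is appended to the list. Then, as long as the set $X(\cdot)$ of the current list threatens an unlisted index, one such index is appended. Let $F'$ be the resulting list, $X'=X(F')$ and $t'=t(X')$. Condition a) holds for $F'$. All but at most $k$ terms of $F'$ were threatened when they were appended. So Proposition~\ref{prop:threat} gives $|F'|<6k/5$. Hence $|X'|\le2k\Delta$ and $t'\ge1$.

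It remains to extend $\alpha$ to $X'$. Give the value $0$ to all new variables below $t'$. Since $t'\le t(X)$, this secures c), and it satisfies every equation $v\in F'$ with $v<t'$. The variables still unassigned form the set $U=(X'\setminus X)\cap[t',n]$. The equations still to be satisfied form the set $G=\{v\in F'\setminus F\mid v>t'\}$. It suffices to show that their coefficient vectors, restricted to $U$, are linearly independent.

For $v\in G$ let $\ell(v)$ be the largest power of two that is at most $v-t'$. This is a scale of $v$. By \eqref{eq:sparse}, the interval $[v-\ell(v),v)$ contains at most $\ell(v)/256$ points of $X'$, and hence of any subset of $X'$. By a) for $F$, more than $3d/4$ samples of $v$ at this scale lie outside $X$. These samples lie in $U$.

Suppose that the restricted vectors of a nonempty $E\subseteq G$ sum to zero. Then, for each $v\in E$, every one of the samples just found lies in $V(v')$ for some other $v'\in E$. Order $E$ uniformly at random, and let $X_v$ be the set $X(\cdot)$ of the terms before $v$. Each of these samples lies in $X_v$ with probability at least $1/2$. So the expected fraction of the $d$ samples at scale $\ell(v)$ that lie in $X_v$ is at least $3/8$. Let $p$ be the probability that this fraction is at least $1/4$. Then $3/8\le p+(1-p)/4$, so $p\ge1/6$. As $X_v\subseteq X'$, the set $X_v$ threatens $v$ with probability at least $1/6$. Some ordering of $E$ thus has at least $|E|/6$ threatened terms, which contradicts Proposition~\ref{prop:threat}.

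So $\alpha$ extends as required, and the query is answered from the extension. After $k$ queries, extend $\alpha$ arbitrarily to a vector $x$. None of the equations queried so far is violated by $x$.\qed
\end{proof}

\subsection{From Equations to Cases}

From now on all states belong to one self-bound court and carry no facts. There is then no overruling. A decided state is \emph{per incuriam} iff it has valid potentially binding states and the latest of these all have the opposite outcome.

\begin{definition}[Reading]
A date $B$ is \emph{guarded} if its states share an outcome $o\in\{0,1\}$, and the date just before it consists of one state, its \emph{guard}, which has outcome $1-o$ and no relevant states. A state $s$ later than $B$ \emph{reads} a nonempty set $P\subseteq B$ if $\R(s)$ consists of $P$ and all states earlier than $B$. It \emph{reads nothing} if $\R(s)=\emptyset$. In a \emph{reading model}, each state reads nothing or reads a subset of a guarded date.
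\end{definition}

The next proposition records the two observations of Section~\ref{sec:idea}.

\begin{proposition}\label{prop:read}
Consider a reading model.
\begin{enumerate}
\item[I)] Suppose that a decided state $s$ reads $P$ and has the outcome opposite to that of $P$. Then $s$ is valid iff no state of $P$ is valid.
\item[II)] For every set $Z$ of states, $\R(s)$ meets $Z$ iff it contains one of the earliest states of $Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
I) If $P$ has valid states, they are the latest valid potentially binding states for $s$, and they disagree with $s$. Otherwise the latest one is the guard, which agrees with $s$. II) If $u\in\R(s)$, then all states strictly earlier than $u$ lie in $\R(s)$.\qed
\end{proof}

We turn the system into a circuit of binary parity gates over a constant $z$ with value $0$. Let $P(v)=\{u_1,\dots,u_m\}$ and put $g_{v,0}=z$. For $1\le j\le m$, the gate $g_{v,j}$ has inputs $g_{v,j-1}$ and $y_{u_j}$. The gate $y_v$ has inputs $g_{v,m}$ and $z$. These $m+1\le\Delta$ gates \emph{belong to} equation $v$.

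The model has the following dates, in the order listed. Each decided date in the list is preceded by a guard of its own.
\begin{itemize}
\item A date with one state $q_z$ of outcome $0$, which reads nothing.
\item A date $\{w(z,0),w(z,1)\}$ of outcome $1$. Here $w(z,0)$ reads nothing and $w(z,1)$ reads $q_z$.
\item For each gate $g$ with inputs $h_1,h_2$, taken in topological order, the five dates in the table below. The indices range over $i\in\{1,2\}$ and $e,e_1,e_2\in\F$.
\item A date with two undecided states $s_0,s_1$, where $s_e$ reads $w(y_n,e)$.
\end{itemize}
\begin{center}
\begin{tabular}{@{}l@{\quad}c@{\quad}l@{\quad}l@{\quad}l@{}}
\toprule
Date&Outcome&States&Reads&Valid iff\\
\midrule
$J_g$&$0$&$j_g(e)$&nothing&always\\
$K_g$&$0$&$k_g(i,e)$&$w(h_i,e)$&$e=1$\\
$M_g$&$1$&$m_g(e_1,e_2)$&$k_g(1,e_1),\,k_g(2,e_2)$&$e_1=e_2=0$\\
$Q_g$&$0$&$q_g(e)$&all $m_g(e_1,e_2)$ with $e_1+e_2=e$&$e=1$\\
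$W_g$&$1$&$w(g,e)$&$q_g(e)$&$e=0$\\
\bottomrule
\end{tabular}
\end{center}
The state $w(z,e)$ is valid iff $e=0$, and the last column follows by induction from Proposition~\ref{prop:read}.I. In particular, $w(y_n,0)$ is valid and $w(y_n,1)$ is \emph{per incuriam}. So $s_0$ is forced to $1$, while $s_1$ falls back on the guard of $W_{y_n}$ and is forced to $0$.

Counting guards, there are at most $19n\Delta+5\le20n\Delta$ decided states. Given a large $N$, take the largest $n=2^\lambda$ with $20n\Delta\le N$. Then
\[
n/\Delta=\Omega(N/\log^4N).\tag{3}\label{eq:count}
\]
Add initial one-state dates that read nothing, until there are exactly $N$ decided states. Give each state $s$ one name $\nu(s)$, so that $\nu$ maps the decided states onto $D$ and $\nu(s_0)=a^*$. We call this reading model $C^0$.

The five dates of a gate belong to the equation of that gate, and $\{s_0,s_1\}$ belongs to equation $n$. The other dates belong to no equation.

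\subsection{Exchanging Names}

For $x\in\F^n$ put $x(z)=0$, $x(g_{v,j})=x_{u_1}+\dots+x_{u_j}$ and $x(y_v)=x_v$. Define a permutation $\hat x$ of the states by
\begin{align*}
j_g(e)&\mapsto j_g(e+x(h_1)+x(h_2)),& q_g(e)&\mapsto q_g(e+x(g)),\\
k_g(i,e)&\mapsto k_g(i,e+x(h_i)),& w(g,e)&\mapsto w(g,e+x(g)),\\
m_g(e_1,e_2)&\mapsto m_g(e_1+x(h_1),e_2+x(h_2)),& s_e&\mapsto s_{e+x_n},
\end{align*}
all other states being fixed. It maps each date to itself, and $\widehat{x+x'}=\hat x\circ\hat x'$. Let $C^x$ be obtained from $C^0$ by moving each name $\nu(s)$ to the state $\hat x(s)$. Time, relevance and outcomes are unchanged. We write $\sem\psi_x$ for the truth set of $\psi$ in $C^x$.

\begin{proposition}\label{prop:flip}
\begin{enumerate}
\item[I)] If a date $B$ belongs to equation $v$, then the action of $\hat x$ on $B$ is determined by the values of $x$ on $V(v)$.
\item[II)] If $B$ belongs to no equation, or to one that $x$ satisfies, then $\R(\hat x(s))=\hat x(\R(s))$ for all $s\in B$.
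\item[III)] Let $x_n=x'_n=1$. Define the permutation $\pi_{x,x'}$ of $D$ by $\nu(s)\mapsto\nu(\widehat{x+x'}(s))$. It is even, it fixes $\nu(s)$ whenever $\hat x(s)=\hat x'(s)$, and $\sem{\pi_{x,x'}\psi}_x=\sem\psi_{x'}$ for every $\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
I) is immediate from the definition.

II) Since dates are preserved, it suffices to compare the sets that are read. They correspond under $\hat x$ by definition, except possibly for the states of $Q_g$. There they correspond iff $x(g)=x(h_1)+x(h_2)$. This always holds for $g=g_{v,j}$, and for $g=y_v$ it is equation $v$.

III) Each permutation $\hat x$ has the same sign on $J_g$ as on $K_g$, has the same sign on $Q_g$ as on $W_g$, and is even on $M_g$. So it is even on the decided states. Apply this to $x+x'$. The second claim follows from $\widehat{x+x'}=\hat x^{-1}\circ\hat x'$. Finally, in $C^x$ the name $\pi_{x,x'}(\nu(s))$ is carried by $\hat x'(s)$, which carries $\nu(s)$ in $C^{x'}$. The two undecided names have the same positions in both models. The last claim follows by induction on $\psi$.\qed
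\end{proof}

\section{The Lower Bound for Symmetric Definitions}\label{sec:lower}

\subsection{Supports}

Let $\varphi$ be a symmetric formula of size $L$, where $N>8$ and $L\le4^{N/4-1}$. An \emph{occurrence} is a sequence of formulas that starts with $\varphi$, in which each further term is an immediate subformula of the preceding one. There are $L$ occurrences, and permutations of $D$ act on them term by term.

\begin{definition}[Support]
A set $A\subseteq D$ with $|A|<N/4$ \emph{supports} an occurrence $\tau$ if every even permutation that fixes $A$ pointwise also fixes $\tau$.
\end{definition}

We use the following consequence of~\cite[Theorem 5.2B]{DM}. If $N>8$ and $1\le r\le N/4$, then every subgroup of $\mathrm{Sym}(D)$ of index less than $\binom Nr$ contains $\mathrm{Alt}(D\setminus A)$ for some $A$ with $|A|<r$.

\begin{proposition}\label{prop:support}
Every occurrence $\tau$ has a least support $\supp(\tau)$, and $|\supp(\tau)|\le\frac12\log L$. The root has empty support, $\supp(\pi\tau)=\pi(\supp(\tau))$, and $\supp(\tau)\subseteq\supp(\tau')$ whenever $\tau'$ extends $\tau$.
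\end{proposition}

\begin{proof}
Put $r=\lfloor\log_4L\rfloor+1\le N/4$. The stabiliser of $\tau$ has index at most $L<4^r\le\binom Nr$. So $\tau$ has a support of size at most $\log_4L$. If $A$ and $A'$ are supports, their complements share more than $N/2$ points. The alternating groups on these complements therefore generate the alternating group on their union, and $A\cap A'$ is a support. This gives a least support. The root is fixed by all permutations, and the formula for $\supp(\pi\tau)$ follows by conjugation. A permutation that fixes $\tau'$ also fixes its initial segment $\tau$, which gives the inclusion.\qed
\end{proof}

\subsection{From a Definition to an Error Search}

Given $x$, we say that $\psi$ \emph{splits} a date $B$ if, for some $s\in B$, exactly one of $s\in\sem\psi_0$ and $\hat x(s)\in\sem\psi_x$ holds. No atom splits a date.

\begin{proposition}\label{prop:sim}
Let $\varphi$ be as above. If there is a date that $\varphi$ splits for every $x$ with $x_n=1$, then there is an error search with at most $5\log L+2$ queries.
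\end{proposition}

\begin{proof}
To \emph{inspect} a date is to query the equation to which it belongs, if there is one. This reveals $\hat x$ on that date. The search stops as soon as it queries a violated equation. Until then, Proposition~\ref{prop:flip}.II applies to every inspected date.

Call $x'$ \emph{possible} if $x'_n=1$ and $x'$ agrees with all answers so far. Call an occurrence $\tau$ \emph{open} if the date of each state $s$ with $\nu(s)\in\supp(\tau)$ has been inspected. If $\tau$ is open and $x',x''$ are possible, then $\pi_{x'',x'}$ fixes $\tau$, by Proposition~\ref{prop:flip}.III. The last formula $\psi$ of $\tau$ then satisfies $\sem\psi_{x'}=\sem\psi_{x''}$. Thus the search knows the whole set $\sem\psi_x$.

The search works in phases. A phase starts with an open occurrence $\tau$ and a date $B$ that is split by the last formula $\psi$ of $\tau$. The first phase starts at the root.

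\smallskip\noindent\textbf{The heavy path.}
A conjunct is \emph{heavy} if it has more than half the size of its conjunction. Put $\psi_0=\psi$. Let $\psi_{i+1}$ be the argument of $\psi_i$ if $\psi_i$ is a negation or a diamond, and its heavy conjunct if it has one. The path ends at a formula $\psi_m$ that is an atom or a conjunction with no heavy conjunct. A permutation that fixes $\tau$ fixes the whole path, because heavy conjuncts are unique. Hence the search knows all the sets $\sem{\psi_i}_x$.

It can therefore compute the following dates without queries. Put $B_0=B$, and for $i<m$ define $B_{i+1}$ as follows.
\begin{itemize}
\item If $\psi_i$ is a negation or a conjunction, then $B_{i+1}=B_i$.
\item If $\psi_i$ begins with $\Diamond$ or $\Rex$, then $B_{i+1}$ is the earliest date that meets $\sem{\psi_{i+1}}_0\cup\sem{\psi_{i+1}}_x$.
\item If $\psi_i$ begins with $\Tex$, then $B_{i+1}$ is the latest such date.
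\end{itemize}
If the union is empty, take the first date of the model. Call $i$ \emph{marked} if $\psi_i$ splits $B_i$, and declare $m+1$ unmarked. The index $0$ is marked, and inspecting $B_i$ tells whether $i$ is marked.

\smallskip\noindent\textbf{The binary search.}
Put $\wt_i=|\psi_i|-|\psi_{i+1}|$ for $i<m$, and $\wt_m=|\psi_m|$. These weights are positive and sum to $|\psi|$. Keep an interval $[a,b]$ with $a$ marked and $b+1$ unmarked, starting from $[0,m]$. In each round choose $i\in[a,b]$ so that $[a,i-1]$ and $[i+1,b]$ each carry at most half of the weight of $[a,b]$, and test $i$ and $i+1$. If $i$ is unmarked, continue with $[a,i-1]$. If both are marked, continue with $[i+1,b]$. Otherwise stop. After at most $1+\log(|\psi|/\wt_i)$ rounds, we have a marked $i$ such that $i+1$ is unmarked and $B_i$ has been inspected.

We claim that $\psi_i$ is a conjunction. It is not an atom, since $i$ is marked. It is not a negation, since $i+1$ is unmarked. Suppose that it is a diamond, and put $Y=\hat x(\sem{\psi_{i+1}}_0)$ and $Z=\sem{\psi_{i+1}}_x$. These sets agree on $B_{i+1}$. If the diamond is $\Tex$, they have the same latest states, so $\psi_i$ splits no date. Otherwise they have the same earliest states. For $\Diamond$ it follows again that $\psi_i$ splits no date. For $\Rex$ and $s\in B_i$, Propositions~\ref{prop:flip}.II and~\ref{prop:read}.II give
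\[
s\in\sem{\psi_i}_0\iff\R(\hat x(s))\cap Y\ne\emptyset\iff\R(\hat x(s))\cap Z\ne\emptyset\iff\hat x(s)\in\sem{\psi_i}_x.
\]
In all cases $i$ would be unmarked. So $\psi_i=\bigwedge\Phi$ for some $\Phi$.

\smallskip\noindent\textbf{The descent.}
The search knows a state $s\in B_i$ that witnesses the split. We find a conjunct $\chi\in\Phi$ that splits $B_i$, and we make its occurrence open.
\begin{itemize}
\item Suppose $s\notin\sem{\psi_i}_0$. Choose $\chi\in\Phi$ with $s\notin\sem\chi_0$. It splits $B_i$, because all conjuncts hold at $\hat x(s)$ in $C^x$. Inspect the further dates needed to make its occurrence open.
\item Suppose $\hat x(s)\notin\sem{\psi_i}_x$. Choose a possible $x'$. Since $\sem{\psi_i}_{x'}=\sem{\psi_i}_x$, some $\chi'\in\Phi$ has $\hat x(s)\notin\sem{\chi'}_{x'}$. Inspect the further dates needed to make its occurrence $\tau'$ open. Now choose $x''$ that is still possible, and put $\pi=\pi_{x'',x'}$ and $\chi=\pi\chi'$. Both $x'$ and $x''$ were possible before these inspections. So $\pi$ fixes $\tau$ and the heavy path, and $\chi\in\Phi$. The occurrence $\pi\tau'$ of $\chi$ is open, because $\pi$ moves names only within dates. Hence $\sem\chi_x=\sem\chi_{x''}=\sem{\chi'}_{x'}$, and $\hat x(s)\notin\sem\chi_x$. As all conjuncts hold at $s$ in $C^0$, the formula $\chi$ splits $B_i$.
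\end{itemize}
The next phase starts with this occurrence of $\chi$ and the date $B_i$. The conjunct $\chi$ is not heavy, since $i+1$ is unmarked. Therefore $|\chi|\le\wt_i$ and $|\chi|\le|\psi|/2$.

\smallskip\noindent\textbf{The number of queries.}
Sizes decrease, so some phase must be interrupted by the discovery of a violated equation. In a completed phase, the binary search makes at most
\[
2\bigl(1+\log(|\psi|/\wt_i)\bigr)\le4\log(|\psi|/|\chi|)
\]
queries. In the last phase it makes at most $2+2\log|\psi|$. These bounds sum to at most $4\log L+2$. By Proposition~\ref{prop:support}, each descent costs at most the increase in the size of the support. All descents together therefore cost at most $\frac12\log L$ queries.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, III]
The models $C^x$ satisfy the restrictions in the statement. Let $\varphi$ be a symmetric formula of size $L$ that is correct on them. We may assume that $N$ is large and that $L\le4^{N/4-1}$.

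Let $x_n=1$. Then $\hat x$ maps the valid state $w(y_n,0)$ to the \emph{per incuriam} state $w(y_n,1)$. So a definition of \emph{per incuriam} splits $W_{y_n}$. Also, $a^*$ names $s_0$ in $C^0$ and $\hat x(s_0)=s_1$ in $C^x$, and these states are forced to opposite outcomes. So a definition of either forced outcome splits $\{s_0,s_1\}$. Propositions~\ref{prop:search} and~\ref{prop:sim} now give
\[
5\log L+2>\lfloor n/(1024\Delta)\rfloor ,
\]
and the right side is $\Omega(N/\log^4N)$ by \eqref{eq:count}.\qed
\end{proof}

\begin{example}
In the model of the English civil courts used in~\cite{DDR}, the Court of Appeal is self-bound. Its decisions alone therefore require symmetric definitions of size $2^{\Omega(N/\log^4N)}$. If the self-binding of the Court of Appeal and of the High Court is removed, and the hierarchy is kept, polynomial size suffices.
\end{example}

\section{Definitions Without Symmetry}\label{sec:free}

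We now allow arbitrary formulas. Boolean circuits below have fan-in two, and their size counts the inputs as well as the gates.

\begin{theorem}\label{thm:free}
Fix a jurisdiction with a self-bound court. Let $\Lambda(N)$ be the least size of any formula that defines per incuriam.
\begin{enumerate}
\item[I)] There is a constant $\kappa$ such that every Boolean circuit of size $r\ge2$ has an equivalent circuit of depth $O(\log r\cdot\log\Lambda(\kappa r))$.
\item[II)] If every language in $\mathrm P$ has Boolean formulas of polynomial (respectively, quasi-polynomial) size, then $\Lambda$ is polynomially (respectively, quasi-polynomially) bounded.
\end{enumerate}
In particular, $\Lambda(N)\le2^{(\log N)^{O(1)}}$ iff every language in $\mathrm P$ has non-uniform circuits of polylogarithmic depth.
\end{theorem}

\begin{proof}
I) We may assume that the function computed is not constant. Move the negations to the inputs, which increases the size by a constant factor. For each input vector $\xi$ we build a reading model $C_\xi$, giving each of the following dates its own guard.
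\begin{itemize}
\item The first date has one state of outcome $0$, which reads nothing.
\item Each literal $l$ has a date $\{w(l)\}$ of outcome $1$. This state reads nothing if $l$ is true under $\xi$, and it reads the state of the first item otherwise.
\item Each gate $g$ with inputs $h_1,h_2$ has a date $\{k_1,k_2\}$ of outcome $0$, where $k_i$ reads $w(h_i)$. For an AND gate there follows a date $\{w(g)\}$ of outcome $1$, whose state reads $\{k_1,k_2\}$. For an OR gate there follow dates $\{k'_1,k'_2\}$, $\{q\}$ and $\{w(g)\}$ of outcomes $1$, $0$ and $1$. Here $k'_i$ reads $k_i$, $q$ reads $\{k'_1,k'_2\}$, and $w(g)$ reads $q$.
\end{itemize}
By Proposition~\ref{prop:read}.I, $w(g)$ is valid iff $g$ is true under $\xi$. Pad the model to $N=\kappa r$ decided states and name them independently of $\xi$.

By the theorem of Karchmer and Wigderson~\cite{KW}, the least depth of a circuit with negations at the inputs equals the communication complexity of the following task. One player holds an accepted input $\xi$, the other holds a rejected input $\eta$, and they must find a coordinate where the two differ.

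Let $\varphi$ be a definition of size $L=\Lambda(N)$. The players run the phases of Proposition~\ref{prop:sim} on $C_\xi$ and $C_\eta$, with the identity in place of $\hat x$. Initially $\varphi$ splits the date of the output state. Supports are not needed, as each player knows all truth sets in one model. The date $B_i$ is either the starting date of the phase or is determined by the last diamond before position $i$. In the latter case the players find it by sending one date each. They then exchange the truth values of $\psi_i$ on $B_i$, which has at most two states. So testing an index costs $O(\log N)$ bits.

If the binary search ends at a diamond, the earlier argument shows that some state of $B_i$ has different relevant sets in the two models. This state is $w(l)$ for a literal $l$ on which $\xi$ and $\eta$ differ, and the task is solved. Otherwise the search ends at a conjunction. The player for whom it is false at the witnessing state names a false conjunct $\chi$. By Kraft's inequality there is a prefix code that does this with $\lceil\log(|\psi_i|/|\chi|)\rceil$ bits. As before, $\chi$ splits $B_i$ and is not heavy, and the costs telescope. The total is $O(\log N\cdot\log L)$ bits.

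II) Consider the truth values of the $O(N^2)$ formulas \eqref{eq:atoms} with $a,b\in D$, together with those of the names in $D$. They describe the decided part of the model and the position of the current state in it. Membership in $\Inc$ can be computed from these bits in polynomial time. Substitute the formulas for the variables of a Boolean formula for this computation.

The last statement follows from I and II, since a circuit of depth $t$ unfolds into a formula of size $2^{O(t)}$.\qed
\end{proof}

So a superpolynomial lower bound on $\Lambda$ would separate P from non-uniform $\mathrm{NC}^1$. In the other direction, definitions of size $2^{o(N/\log^2N)}$ would give every circuit of size $r$ an equivalent of depth $o(r/\log r)$. This would improve the $O(r/\log r)$ bound of Paterson and Valiant~\cite{PV}.

\section{Conclusion and Related Works}\label{sec:related}

For symmetric formulas written as trees, the cost of defining \emph{per incuriam} and the forced outcome is polynomial without self-bound courts, and $2^{N^{1\pm o(1)}}$ with them. Both notions can still be computed in polynomial time. A verification tool based on the definitions of~\cite{DDR} should therefore keep subformulas shared, as in Remark~\ref{rem:share}, or keep the recursion explicit. We know of no earlier lower bound on the size of these definitions.

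Exponential gaps in succinctness are known for several modal languages, also with the universal modality~\cite{FDI}, and there are large lower bounds for hybrid separators~\cite{JKW}. The particular difficulty in our setting is that every decided state has a name. Short formulas can thus address every entry of the case base, which is the reason for Theorem~\ref{thm:free}.II.

Syntactic symmetry is a familiar restriction in circuit complexity. We take the method of supports from Anderson and Dawar~\cite{AD} and Dawar and Wilsenach~\cite{DW}. He and Rossman~\cite{HR} prove an $n^{\Omega(\log k)}$ bound for invariant formulas that multiply $k$ permutations of $n$ points. Dwivedi, Pago and Seppelt~\cite{DPS} follow supports along branches in order to separate symmetric algebraic formulas from circuits. These works do not deal with modalities, which can move through a model without using names. Reading models, together with the standard devices of heavy paths and weighted binary search, let us charge those moves to the size of the formula.

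Encoding parity equations by twin elements goes back to Immerman~\cite{Imm} and to Cai, F\"urer and Immerman~\cite{CFI}. Berkholz and Nordstr\"om~\cite{BN}, and Grohe, Lichter and Neuen~\cite{GLN}, construct parity systems that can be refuted with few pebbles but require many rounds for a given larger number of pebbles. We needed a nearly linear bound when every answer is remembered, and Proposition~\ref{prop:search} supplies it. The use of edges at all scales, and of a point next to which every interval is sparse, comes from the depth-robust graphs of Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS}. Settling threatened equations in advance adapts the closure arguments used for expanders in proof complexity, as in~\cite{AHI}.

Two questions remain. The first is the factor $\log^4N$ between the exponents in Theorem~\ref{thm:main}. The second concerns narrower classes of models. Our lower bound uses simultaneous cases and a freely chosen relevance relation, both permitted in~\cite{DDR}. It does not cover relevance derived from \emph{a fortiori} reasoning~\cite{Horty,Clash}, for which shorter definitions may exist.

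\end{document}
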